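\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\flqsr}{\ensuremath{\mathsf{4LQS^R}}}
\newcommand{\dl}{\ensuremath{\mathcal{DL}_{\mathbf{D}}^{4,\times}}}
\newcommand{\SNP}{\mathrm{SNP}}
\newcommand{\Conn}{\mathsf{Conn}}
\newcommand{\Long}{\mathsf{Long}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\adj}{\mathit{adj}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\defAs}{\coloneqq}

\title{Query Answering via Fragments of Set Theory:\\ The Arity Hierarchy of Strict NP\\ Is Strict on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the expressive power of set-theoretic formulae whose quantifiers are universal and range over individuals. With ordered pairs, such formulae are the basis of query answering for the description logic \dl. We prove that $(k+1)$-tuples express more queries than $k$-tuples, for every $k\geq 2$, already on ABoxes with one role name and two concept names. The separating queries are definable in linear Datalog. In logical terms, the arity hierarchy of strict NP is strict at every level on vertex-labelled graphs. From arity two upwards, it is strict even on unlabelled graphs of maximum degree two.

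We also measure what each arity adds. When the lengths of two paths are compared, $k$-tuples reach thresholds given by $k-2$ exponentials over a polynomial, and no larger ones. As a consequence, some homomorphism-closed query in $\mathbf{NL}$ is not expressed by such formulae, whatever the length of their tuples.
\end{abstract}

\section{Introduction}

Decidable fragments of set theory give a uniform way of reasoning about ontologies. The four-level syllogistic \flqsr\ was introduced in \cite{CN13}, and it was used in \cite{CLNS15} to represent an expressive description logic. In \cite{CNS16}, Cantone, Nicolosi-Asmundo, and Santamaria extended the approach to conjunctive query answering for the logic \dl. Their translation takes four levels because roles are sets of Kuratowski pairs. Unlike the translation of \cite{CLNS15}, it quantifies over individuals only. Its output can therefore be expanded over the individuals of the ABox and passed to a KE-tableau. The number $r$ of quantifiers is the exponent in the size of the expansion.

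The same procedure works with more levels, where nested pairs provide tuples of any length $k$. Would this allow one to ask anything new about the same data, which consist of concept and role assertions only? The usual way of reducing arities, reification, creates an individual for each tuple, and universal formulae cannot do that. On the other hand, with pairs they can already guess a linear order and any number of further binary relations.

This is a case of an old problem. The consistency of an ABox with a universal formula is a property in \emph{strict NP} (SNP), the part of existential second-order logic whose first-order quantifiers are all universal \cite{KV87,FV98}. Fragments of SNP underlie the study of ontology-mediated queries \cite{BCLW14} and of constraint satisfaction (see \cite{BG25} for recent work). Fagin asked whether the arity of the guessed relations induces a strict hierarchy in existential second-order logic (cf.\ \cite{Fag93}). Ajtai \cite{Ajt83} proved that it does if the arity of the input grows as well. On graphs it is not known whether binary relations suffice. Arity hierarchies on graphs are known for Datalog \cite{AC89}, for fixed-point logics \cite{Gro96}, and for inclusion logic \cite{Han14}, but these logics cannot guess relations. For SNP the step from arity one to arity two is familiar (cf.\ \cite{BCLW14} for the monotone case). We know of no published separation of higher arities over a fixed signature.

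In this paper we settle the problem for SNP, and hence for formulae with universal quantifiers over individuals. Over one role name and two concept names, and for $2\leq k<r$, raising either $k$ or $r$ gives new queries, and no increase of one parameter compensates for a decrease of the other (Theorem~\ref{thm:hier}). Thus no fixed number of levels is enough. In contrast, the set quantifiers of \flqsr, which the translation of \cite{CNS16} gives up, accommodate the whole hierarchy within four levels.

We then show that arity corresponds to the height of a tower of exponentials. Next to $\ell$ arbitrary individuals, a fixed formula with $k$-tuples can count indiscernible individuals only up to $k-2$ exponentials over a polynomial in $\ell$, and this bound is attained (Theorems~\ref{thm:stretch} and~\ref{thm:tower}). It follows that the arities $k\geq 2$ are separated even on graphs of maximum degree two. It also follows that some homomorphism-closed query in $\mathbf{NL}$ escapes every arity. In particular, that query is not definable in disjunctive Datalog, even with inequalities and negated data atoms. Homomorphism-closed polynomial-time queries outside Datalog \emph{without} disjunction were found in \cite{DK08}, following the pumping method of \cite{ACY95}. Fagin's question itself, where existential first-order quantifiers are allowed, is not answered here.

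Several ingredients are borrowed. Our first separating query is a variant of Grohe's paths of cliques \cite{Gro96}. Making guessed relations canonical by structural Ramsey theory is a method from constraint satisfaction \cite{BP11}, which is applied to guarded monotone SNP in \cite{BPR25}. Stretching a model of a universal sentence along indiscernibles goes back to Ramsey \cite{Ram30}. Applied directly, his argument loses one exponential and does not separate consecutive arities, so we refine it. Our matching construction iterates the arc graphs of \cite{HE72,PR81}.

\section{Preliminaries}

\subsection{The set-theoretic fragments}

An interpretation has a non-empty domain $D$. Variables of sort $0$ denote elements of $D$, and variables of sort $i+1$ denote sets of objects of sort $i$. The pair $\langle s,t\rangle\defAs\{\{s\},\{s,t\}\}$ of two terms of sort $i$ has sort $i+2$.

Let $x_1,\ldots,x_j$ be variables of sort $0$, and let $i$ be least with $j\leq 2^i$. The \emph{tuple term} $\langle x_1,\ldots,x_j\rangle$ is formed by repeating $x_j$ until there are $2^i$ entries and pairing them along a complete binary tree. It has sort $2i$. A \emph{$(k,r)$-formula} has the form
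\[
(\forall z_1)\ldots(\forall z_r)\,\chi ,
\]
where $z_1,\ldots,z_r$ have sort $0$ and $\chi$ is a propositional combination of atoms
\[
x=y,\qquad \langle x_1,\ldots,x_j\rangle\in X\quad(1\leq j\leq k).
\]
Free variables of sort $0$ are allowed. Each set variable $X$ is used with a single length $j$ and has the corresponding sort. The coding of tuples is injective, so $X$ acts as an arbitrary $j$-ary relation on $D$, and we usually write $X(x_1,\ldots,x_j)$. A conjunction of $(k,r)$-formulae is equivalent to a $(k,r)$-formula. With $2i+2$ levels, the available tuples are those of length at most $2^i$.

The fragment \flqsr\ contains all $(2,r)$-formulae and is closed under conjunction. We need one further part of it \cite{CN13,CNS16}. It contains the formulae $(\forall Z^1_1)\ldots(\forall Z^1_p)\varphi_1$ in which $\varphi_1$ is a propositional combination of atoms $Z^1\in X^2$ and of $(2,r)$-formulae, under the following condition. Every $(\forall z_1)\ldots(\forall z_r)\varphi_0$ occurring negatively in $\varphi_1$ has no pair terms and is \emph{linked}, that is, $\neg\varphi_0$ implies $z_i\in Z^1_j$ for all $i$ and $j$.

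\subsection{Queries and strict NP}

Let $\Sigma$ be a finite set of concept names and role names. A \emph{$\Sigma$-ABox} is a finite non-empty $\Sigma$-structure $\A$, with domain $A$. A \emph{query} is a class of $\Sigma$-ABoxes closed under isomorphism. We use the names in $\Sigma$ also as set variables, and call all other set variables \emph{auxiliary}. We write $\phi_\A$ for the conjunction of the atoms $C(x_a)$ and $R(x_a,x_b)$ that correspond to the facts of $\A$, where the $x_a$ are new variables.

A $(k,r)$-formula $\phi$ \emph{expresses} a query $Q$ if, for every $\Sigma$-ABox $\A$,
\[
\A\in Q\quad\Longleftrightarrow\quad \phi\wedge\phi_\A\text{ is unsatisfiable}.
\]
Then $Q$ is \emph{$(k,r)$-expressible}. It is \emph{$k$-expressible} if this holds for some $r$.

Every \dl-knowledge base without datatypes is equivalent to a $(2,r)$-formula for some $r$. Indeed, its concept and role terms have quantifier-free definitions and its axioms are universal. The same holds after adding function-free rules over concepts and roles.

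Both usual readings of a conjunctive query $\psi$ are covered. In \cite{CNS16}, solutions are substitutions under which $\psi$ is consistent with the knowledge base, so $\phi\wedge\psi$ expresses that there is no solution. Entailment of a Boolean conjunctive query is expressed by adding its negation to $\phi$.

By $\SNP(k,r)$ we denote the collection of sentences
\[
\Phi=(\exists X_1)\ldots(\exists X_m)(\forall z_1)\ldots(\forall z_r)\,\chi ,
\]
where the $X_i$ have arity at most $k$ and $\chi$ is quantifier-free over $\Sigma$, the $X_i$, and equality. Such a sentence is evaluated in the structure $\A$ itself, and it is preserved under induced substructures. We put $\SNP(k)\defAs\bigcup_r\SNP(k,r)$.

Consider a disjunctive Datalog program whose derived predicates have arity at most $k$ and are never negated in rule bodies. It fails to entail its goal exactly when some expansion of $\A$ satisfies the rules and falsifies the goal. This is an $\SNP(k)$ condition, also if inequalities and negated data atoms are allowed.

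\begin{lemma}\label{lem:snp}
Let $2\leq k<r$. A query is $(k,r)$-expressible if and only if it is closed under homomorphisms and its complement is definable in $\SNP(k,r)$. In that case it is expressed by a $(k,r)$-formula without free variables of sort $0$.
\end{lemma}

\begin{proof}
Let $\phi$ express $Q$. A homomorphism from $\A$ to $\mathcal B$ turns a model of $\phi\wedge\phi_{\mathcal B}$ into a model of $\phi\wedge\phi_\A$. Hence $Q$ is closed under homomorphisms.

Let $C$ be the set of free variables of sort $0$ in $\phi$. Then $\phi\wedge\phi_\A$ is satisfiable if and only if the set variables and a new symbol $\approx$ can be interpreted as relations on the disjoint union $A\cup C$ so that:
\begin{itemize}
\item[-] $\approx$ is an equivalence relation compatible with all the other relations;
\item[-] the relations for $\Sigma$ include those of $\A$;
\item[-] $\phi$ holds when $=$ is read as $\approx$ and each member of $C$ denotes itself.
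\end{itemize}
For one direction, pull a model back along the map from $A\cup C$ to its domain. For the other, take the quotient by $\approx$.

These conditions are universal and use at most $\max(3,k+1,r)=r$ quantifiers. A relation on $A\cup C$ amounts to finitely many relations on $A$ of no greater arity, one for each way of filling some argument places with members of $C$. Those of arity $0$ are represented by unary relations required to be constant. A universal quantifier over $A\cup C$ splits into a quantifier over $A$ and finitely many instances. This gives a sentence of $\SNP(k,r)$ that defines the complement of $Q$.

Conversely, let $Q$ be closed under homomorphisms, and let $(\exists X_1)\ldots(\exists X_m)\phi$ define its complement. If $\A\notin Q$, an expansion of $\A$ satisfies $\phi\wedge\phi_\A$. If $\phi\wedge\phi_\A$ has a model, restrict that model to the values of the $x_a$. We obtain a finite structure outside $Q$ into which $\A$ maps homomorphically, so $\A\notin Q$. Thus $\phi$ expresses $Q$. \qed
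\end{proof}

\subsection{Two partition theorems}

A relational structure is \emph{irreducible} if any two distinct elements occur together in a tuple of one of its relations. A \emph{copy} of a structure is an induced substructure isomorphic to it. We put $\exp_0(n)\defAs n$ and $\exp_{i+1}(n)\defAs 2^{\exp_i(n)}$. We use the following two results.

\medskip\noindent
\textbf{The Ne\v set\v ril--R\"odl theorem} (\cite{NR83}; see also \cite{HN19}).
\emph{Fix a finite relational signature and a set of finite irreducible structures. Let $\mathcal K$ be the class of finite structures containing no copy of any of them, equipped with arbitrary linear orders. For all $U,H\in\mathcal K$ and $q\geq1$ there is $W\in\mathcal K$ with the following property. Whenever the ordered copies of $U$ in $W$ are coloured with $q$ colours, there is an ordered copy of $H$ in which they all have the same colour.}

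\medskip\noindent
\textbf{The Erd\H os--Rado bound} \cite{ER52}.
\emph{For all $d,M\geq1$ there is $c$ such that, for every $q\geq2$, the following holds. Whenever the $d$-element subsets of a set of size at least $\exp_{d-1}(q^c)$ are coloured with $q$ colours, there is an $M$-element subset in which they all have the same colour.}

\section{The hierarchy of tuples and quantifiers}\label{sec:hier}

Let $\Sigma_0$ consist of a role name $E$ and two concept names $S$ and $T$. A \emph{labelled graph} is a $\Sigma_0$-ABox in which $E$ is symmetric and irreflexive.

For $s\geq2$, the query $\Conn_s$ asks for a sequence $a_1,\ldots,a_n$, with $n\geq s$, such that $S(a_1)$, $T(a_n)$, and $E(a_i,a_j)$ whenever $0<j-i\leq s$. Put $\Cl(z_1,\ldots,z_m)\defAs\bigwedge_{i<j}E(z_i,z_j)$. Then $\Conn_s$ is expressed by the universal closure of the rules
\begin{align}
S(z_1)\wedge\Cl(z_1,\ldots,z_s)&\rightarrow X(z_1,\ldots,z_s),\label{r1}\\
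X(z_1,\ldots,z_s)\wedge\Cl(z_1,\ldots,z_{s+1})&\rightarrow X(z_2,\ldots,z_{s+1}),\label{r2}\\
X(z_1,\ldots,z_s)\wedge T(z_s)&\rightarrow\mathit{false}.\label{r3}
\end{align}
This is a Horn $(s,s+1)$-formula and also a linear Datalog program. In particular, $\Conn_s$ is in $\mathbf{NL}$.

\begin{theorem}\label{thm:hier}
\begin{itemize}
\item[(a)] For $k\geq2$, the query $\Conn_{k+1}$ is $(k+1,k+2)$-expressible but not $k$-expressible.
\item[(b)] Let $2\leq k<r$ and $2\leq k'<r'$. Every $(k,r)$-expressible query over $\Sigma_0$ is $(k',r')$-expressible if and only if $k\leq k'$ and $r\leq r'$.
\item[(c)] Let $1\leq k<r$ and $1\leq k'<r'$. Every sentence of $\SNP(k,r)$ is equivalent on labelled graphs to a sentence of $\SNP(k',r')$ if and only if $k\leq k'$ and $r\leq r'$.
\end{itemize}
\end{theorem}

The idea is as follows. The information kept in $X$ is attached to cliques of size $s$, and smaller sets of vertices carry none of it. We take a graph that satisfies the query, cut it into small pieces that do not, and embed the pieces in one large graph that still does not. The embedding can be chosen so that the guessed relations of arity below $s$ agree wherever two pieces overlapped. These relations can then be transferred to the original graph.

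The argument applies to a whole family of classes. A class $\mathcal C$ of labelled graphs is a \emph{clique class of rank $s$} if it is described as follows. We are given a finite set $\Gamma$ of $s$-ary relation symbols and a set $\mathcal F$ of $\Gamma$-expansions of complete labelled graphs. A labelled graph belongs to $\mathcal C$ exactly when it has a $\Gamma$-expansion such that:
\begin{itemize}
\item[(i)] each tuple in a relation of $\Gamma$ consists of $s$ distinct, pairwise adjacent vertices;
\item[(ii)] no member of $\mathcal F$ has a copy in the expansion.
\end{itemize}

\begin{lemma}\label{lem:clique}
Let $\mathcal C$ be a clique class of rank $s$, and let $\Phi\in\SNP(k,r)$, with $k<s$, hold in all members of $\mathcal C$. Then $\Phi$ holds in every labelled graph $G$ whose induced subgraphs with at most $r$ vertices all belong to $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the class of expansions of labelled graphs that satisfy (i) and (ii), equipped with arbitrary linear orders. It is obtained by forbidding irreducible structures. These are the vertices with a loop, the pairs joined by $E$ in one direction only, the structures induced on a tuple violating (i), and the members of $\mathcal F$.

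Fix a linear order on $G$. For each non-empty set $Y$ of at most $r$ vertices, choose an expansion $H_Y\in\mathcal K$ of the ordered subgraph induced on $Y$. Let $H$ be the disjoint union of the $H_Y$, with a linear order extending theirs. An irreducible substructure of $H$ lies in a single $H_Y$, so $H\in\mathcal K$.

Write $\Phi=(\exists X_1)\ldots(\exists X_m)(\forall z_1)\ldots(\forall z_r)\chi$, and let $q$ be the number of interpretations of $X_1,\ldots,X_m$ on $\{1,\ldots,k\}$. Up to isomorphism, $\mathcal K$ has finitely many members with at most $k$ elements. Apply the Ne\v set\v ril--R\"odl theorem once for each of them, starting from $H$ and using each result as the next $H$. We obtain $W\in\mathcal K$ such that every $q$-colouring of the subsets of $W$ of size at most $k$ admits a copy of $H$ in which the colour of a subset depends only on its ordered isomorphism type.

The labelled graph underlying $W$ belongs to $\mathcal C$. Fix relations $X_1,\ldots,X_m$ on $W$ that witness $\Phi$. Colour each set $\{u_1<\cdots<u_j\}$, with $j\leq k$, by the restriction of these relations to it, transported to $\{1,\ldots,j\}$. Take a copy of $H$ as above, and let $e_Y$ be the resulting embedding of $H_Y$ into $W$.

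Let $U\subseteq Y\cap Y'$ have at most $k$ elements. The sets $e_Y(U)$ and $e_{Y'}(U)$ induce isomorphic ordered labelled graphs. Neither contains a tuple of a relation in $\Gamma$, by (i) and $k<s$. They therefore have the same colour. Consequently, for a tuple $\bar a$ of vertices of $G$, the truth value of $X_i(e_Y(\bar a))$ is the same for all $Y$ containing the entries of $\bar a$. Give $X_i(\bar a)$ this value in $G$, and make it false if there is no such $Y$.

Now every $e_Y$ preserves the truth values of all atoms of $\chi$. Each $r$-tuple of vertices of $G$ lies in some $Y$, and its image under $e_Y$ satisfies $\chi$. Hence $G\models\Phi$. \qed
\end{proof}

Clique classes are closed under induced subgraphs. So if a clique class of rank $s$ can be defined with arities below $s$, it is defined by finitely many forbidden induced subgraphs and needs no auxiliary relation at all. Theorem~\ref{thm:hier} follows by applying the lemma to two classes.

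\begin{proof}[of Theorem~\ref{thm:hier}]
The labelled graphs outside $\Conn_s$ form a clique class of rank $s$. To see this, take $\Gamma=\{X\}$, and let $\mathcal F$ consist of the expansions of complete labelled graphs that violate one of (\ref{r1})--(\ref{r3}). In a labelled graph outside $\Conn_s$, the least $X$ satisfying (\ref{r1}) and (\ref{r2}) meets (i) and (ii). Conversely, under (i) every violated instance of (\ref{r1})--(\ref{r3}) lies inside a clique, so (ii) excludes it.

Given $r$, let $n\defAs rs+2$. Let $G$ have vertices $1,\ldots,n$, with $i$ and $j$ adjacent when $0<|i-j|\leq s$, and with $S=\{1\}$ and $T=\{n\}$. Then $G\in\Conn_s$. A path from $1$ to $n$ has more than $r$ vertices, so no induced subgraph with at most $r$ vertices is in $\Conn_s$. By Lemma~\ref{lem:clique}, no sentence of $\SNP(s-1)$ defines the complement of $\Conn_s$ on labelled graphs. This complement is definable in $\SNP(s,s+1)$, by (\ref{r1})--(\ref{r3}).

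Next, consider the query expressed by $(\forall z_1)\ldots(\forall z_r)\neg\Cl(z_1,\ldots,z_r)$. On labelled graphs, its complement consists of the graphs with no clique of size $r$. This is a clique class of every rank, with $\Gamma=\emptyset$. Apply Lemma~\ref{lem:clique} to a complete graph on $r$ vertices. It shows that no SNP sentence with fewer than $r$ universal quantifiers defines this class, whatever its arities.

The first example, with $s=k$, rules out $k>k'$ in (c), and the second rules out $r>r'$. The converse implication is immediate. Statements (a) and (b) follow from the same examples by Lemma~\ref{lem:snp}. \qed
\end{proof}

In particular, $2i+4$ levels express more queries than $2i+2$ levels, for every $i\geq1$. No \dl-knowledge base without datatypes expresses $\Conn_3$, even with the help of function-free rules over concepts and roles. Moreover, one cannot recognize the cases in which shorter tuples would suffice.

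\begin{corollary}
For each $k\geq2$, it is undecidable, given $\Sigma$ and a Horn $(k+1,k+2)$-formula, whether the query over $\Sigma$ that it expresses is $k$-expressible.
\end{corollary}

\begin{proof}
Let $L\subseteq\{a,b\}^+$ be given by a context-free grammar in Chomsky normal form. Add role names $a,b$ and concept names $I,O$ to $\Sigma_0$. Call a non-empty walk along $a$ and $b$ from $I$ to $O$ a \emph{run}. Let $Q_L$ hold if some run has its label in $L$, or if there is a run and $\Conn_{k+1}$ holds.

This query is expressed by Horn rules. We use one rule for each production, a rule forbidding the start symbol between $I$ and $O$, and rules for a unary relation $N$ containing the ends of runs. To these we add (\ref{r1})--(\ref{r3}) for $s=k+1$, with the extra premise $N(z_{k+2})$ in (\ref{r3}).

If $L=\{a,b\}^+$, then $Q_L$ only asks for a run and is $2$-expressible. Otherwise, let $\mathcal P$ be a path that forms a single run with label outside $L$. If $\phi$ expresses $Q_L$, then $\phi\wedge\phi_{\mathcal P}$ expresses $\Conn_{k+1}$ over $\Sigma_0$. So $Q_L$ is not $k$-expressible. It is undecidable whether $L=\{a,b\}^+$ \cite{HU79}. \qed
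\end{proof}

The restriction to quantifiers over individuals is essential for the hierarchy of levels. We define expressibility by a \flqsr-formula in the same way as before.

\begin{proposition}\label{prop:sets}
For every $k$, each $k$-expressible query is expressed by a \flqsr-formula.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:snp}, we may start from a formula $\phi$ without free variables of sort $0$. Add a new binary relation $<$ and the axioms of strict linear orders. Distinguishing the possible order relations among the variables, we can write $\phi$ as a conjunction of clauses
\[
(\forall z_1)\ldots(\forall z_m)\,(z_1<\cdots<z_m\rightarrow\lambda_1\vee\cdots\vee\lambda_p\vee\delta),
\]
where the $\lambda_i$ are literals with auxiliary variables and $\delta$ is a disjunction of $\Sigma$-literals.

A tuple is determined by the set of its entries together with its \emph{arrangement} $\pi$, which gives the rank of each entry in that set. Represent an auxiliary relation $X$ by variables $X^2_\pi$ of sort $2$: a tuple with arrangement $\pi$ is in $X$ when its set of entries is in $X^2_\pi$. Let $I_i$ be the set of indices of the variables in $\lambda_i$. Obtain $\lambda_i'$ from $\lambda_i$ by replacing its atom with the corresponding atom $Z^1_i\in X^2_\pi$. Replace the clause with
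\begin{multline*}
(\forall Z^1_1)\ldots(\forall Z^1_p)\Bigl(\bigvee_{i}\bigl(Z^1_i\notin Y^2_{|I_i|}\vee\lambda_i'\bigr)\;\vee\\
(\forall z_1)\ldots(\forall z_m)\bigl(z_1<\cdots<z_m\wedge\bigwedge_i\bigwedge_{h\in I_i}z_h\in Z^1_i\rightarrow\delta\bigr)\Bigr),
\end{multline*}
where $Y^2_1,\ldots,Y^2_k$ are new variables. For $j=1,\ldots,k$, add
\[
(\forall Z^1)\Bigl(Z^1\in Y^2_j\vee\neg(\forall z_0)\ldots(\forall z_j)\neg\bigl(\bigwedge_h z_h\in Z^1\wedge\bigwedge_{h<h'}z_h\neq z_{h'}\bigr)\Bigr).
\]
The only universal subformulae occurring negatively are in these last axioms, and they are linked.

The axioms put every set of at most $j$ elements into $Y^2_j$. So in any model of the new formula we may take $Z^1_i=\{z_h:h\in I_i\}$, and the original clauses follow. Conversely, order a finite model of $\phi\wedge\phi_\A$, and let $Y^2_j$ consist of exactly the sets of at most $j$ elements. Then $Z^1_i\in Y^2_{|I_i|}$ and the premises of the inner implication force $Z^1_i=\{z_h:h\in I_i\}$. Hence the new clauses hold. \qed
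\end{proof}

Thus the set quantifiers of \flqsr\ cannot be traded for any fixed number of additional levels, even if only linear Datalog queries are of interest.

\section{A tower of exponentials for each arity}\label{sec:tower}

We now determine how far $k$-tuples can count. Let $B$ be a finite set disjoint from $\mathbb N=\{1,2,\ldots\}$. A $\Sigma$-structure $\A_\omega$ on $B\cup\mathbb N$ is \emph{uniform over $B$} if every order-preserving bijection between finite subsets of $\mathbb N$, extended by the identity on $B$, is a partial isomorphism. We write $\A_n$ for its restriction to $B\cup\{1,\ldots,n\}$.

\begin{theorem}\label{thm:stretch}
Let $k\geq2$ and $\Phi\in\SNP(k)$. There is a constant $c$, depending only on $\Phi$, with the following property. If $\A_\omega$ is uniform over a set of size $\ell$, and $\A_n\models\Phi$ for some $n\geq\exp_{k-2}((\ell+2)^c)$, then $\A_{n'}\models\Phi$ for every $n'\geq1$.
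\end{theorem}

A set of $k-1$ numbers can be related to $B$ in exponentially many ways, and using these as colours would give a tower that is too high. Instead, we try to build a whole model from each such set, and we colour the set by the reason why the attempt fails. A reason involves boundedly many atoms, so there are only polynomially many colours.

\begin{proof}
Let $(\forall z_1)\ldots(\forall z_r)\chi$ be the first-order part of $\Phi$. All constants below depend only on $\Phi$, and we ignore the names of $\Sigma$ that do not occur in it.

A \emph{pattern of degree $d$} is an atom whose relation symbol is in $\Sigma$ or is auxiliary, whose arguments lie in $B\cup\{v_1,\ldots,v_d\}$, and in which each of the placeholders $v_1,\ldots,v_d$ occurs. For such a pattern $\alpha$ and a set $V=\{u_1<\cdots<u_d\}\subseteq\mathbb N$, let $\alpha[V]$ be the result of replacing each $v_i$ with $u_i$. Every relational atom over $B\cup\mathbb N$ has the form $\alpha[V]$ in exactly one way.

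Degrees are at most $k$, and the number of patterns is polynomial in $\ell$. A pattern of degree $k$ has no room for an element of $B$. Hence the number of patterns of degree $k$ is constant.

A truth assignment $\tau$ to the patterns defines a structure on $B\cup\mathbb N$ in which $\alpha[V]$ has the value $\tau(\alpha)$. Call $\tau$ \emph{admissible} if this structure is an expansion of $\A_\omega$.

Suppose that $\A_{n'}\not\models\Phi$ for some $n'$. Then the structure defined by any admissible $\tau$ falsifies an instance of $\chi$. By uniformity, the instance can be taken in $B\cup\{1,\ldots,r\}$. Choose one, and let $o(\tau)$ be the restriction of $\tau$ to the patterns of its atoms. These are boundedly many, so $o(\tau)$ takes only polynomially many values. Moving the instance by an order-preserving bijection, we obtain the following fact.
\begin{itemize}
\item[$(*)$] Let $H\subseteq\mathbb N$ have $r$ elements. Suppose that in a structure on $B\cup H$ the atom $\alpha[V]$ has the value $\tau(\alpha)$, for every $\alpha$ in the domain of $o(\tau)$ and every $V\subseteq H$ of the appropriate size. Then the structure falsifies an instance of $\chi$.
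\end{itemize}

Let $\mathcal N$ be an expansion of $\A_n$ satisfying $(\forall z_1)\ldots(\forall z_r)\chi$. Let $\Theta$ be the set of truth assignments to the patterns of degree $k$ that agree with $\A_\omega$ on the symbols of $\Sigma$. Its size is bounded by a constant. For $U=\{u_1<\cdots<u_{k-1}\}\subseteq\{1,\ldots,n\}$ and $\gamma\in\Theta$, put
\[
\tau_{U,\gamma}(\alpha)\defAs
\begin{cases}
\text{the value of }\alpha[\{u_1,\ldots,u_d\}]\text{ in }\mathcal N & \text{if $\alpha$ has degree }d<k,\\
\gamma(\alpha) & \text{if $\alpha$ has degree }k.
\end{cases}
\]
This assignment is admissible, because $\A_\omega$ is uniform and $\mathcal N$ expands $\A_n$. Colour $U$ with the family $(o(\tau_{U,\gamma}))_{\gamma\in\Theta}$. There are at most $(\ell+2)^{c_0}$ colours, for a constant $c_0$.

By Ramsey's theorem, there is a constant $M$ such that every colouring of the $k$-element subsets of an $M$-element set with $|\Theta|$ colours is constant within some set of size $r+k$. Apply the Erd\H os--Rado bound with this $M$ and $d=k-1$. For a suitable constant $c$, the inequality $n\geq\exp_{k-2}((\ell+2)^c)$ gives a set $H_0$ of size $M$ whose $(k-1)$-element subsets all have the same colour.

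Each $k$-element set $V\subseteq H_0$ determines a member of $\Theta$, through the values of the atoms $\alpha[V]$ in $\mathcal N$. Choose $H_1\subseteq H_0$ of size $r+k$ within which this member is always the same, say $\gamma$. Let $o$ be the common value of $o(\tau_{U,\gamma})$ for $U\subseteq H_1$, and let $H$ consist of the $r$ smallest elements of $H_1$.

Let $\alpha$ be a pattern of degree $d$ in the domain of $o$, and let $V\subseteq H$ have size $d$. If $d=k$, the value of $\alpha[V]$ in $\mathcal N$ is $\gamma(\alpha)=o(\alpha)$. If $d<k$, extend $V$ to a set $U$ of size $k-1$ with elements of $H_1\setminus H$. Then $V$ is an initial segment of $U$, so the value of $\alpha[V]$ is $\tau_{U,\gamma}(\alpha)=o(\alpha)$. By $(*)$, the structure $\mathcal N$ falsifies an instance of $\chi$, a contradiction. \qed
\end{proof}

For $k=2$ the bound is polynomial. Thus, for a fixed \dl-knowledge base without datatypes, an ABox of the form $\A_n$ can be cut down to a number of individuals polynomial in $\ell$ before the tableau is built, without affecting consistency.

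Next we show that the bound is attained. The \emph{size} of a walk $a_1,\ldots,a_\ell$ is $\ell$. Given a binary relation $F$ and unary relations $S$ and $T$, a \emph{ruler} is a directed $F$-walk from $S$ to $T$.

\begin{lemma}\label{lem:colour}
For all $j\geq0$ and $c\geq1$ there is a sentence $\Psi_{j,c}\in\SNP(j+2)$, over role names $G,F$ and concept names $S,T$, with the following property. If $G$ is symmetric and irreflexive, then $\Psi_{j,c}$ holds exactly when, for every $\ell$ that is the size of a ruler, the graph $G$ is colourable with $\exp_j(\ell^c)$ colours.
\end{lemma}

\begin{proof}
The \emph{arc graph} of an orientation of a graph has the arcs as its vertices, and it joins $(x,y)$ to $(y,z)$. We recall why a graph is $2^m$-colourable if and only if it has an orientation with an $m$-colourable arc graph (cf.\ \cite{HE72,PR81}).

Given a colouring of the arc graph, assign to each vertex the set of colours of its outgoing arcs. The colour of an arc $(x,y)$ lies in the set of $x$ and not in that of $y$, so these sets differ. Conversely, let the vertices be properly coloured with subsets of $\{1,\ldots,m\}$. For each edge, choose a number lying in the set of exactly one endpoint. Orient the edge away from that endpoint and colour it with that number. Consecutive arcs then receive different colours.

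Put $G_0\defAs G$, and let $G_{i+1}$ be the arc graph of an orientation of $G_i$. By the above, $G$ is $\exp_j(m)$-colourable if and only if the orientations can be chosen so that $G_j$ is $m$-colourable.

We first write a sentence without regard to arity. The vertices of $G_i$ are tuples of $2^i$ individuals, and they form a relation $V_i$, where $V_0$ is the whole domain. For tuples $s,t,s',t'$ of length $2^i$, put
\begin{align*}
\adj_0(x,y)&\defAs G(x,y),\\
\adj_{i+1}(st,s't')&\defAs V_{i+1}(st)\wedge V_{i+1}(s't')\wedge(t=s'\vee t'=s).
\end{align*}
For $i<j$, the following axioms say that $V_{i+1}$ is an orientation of $G_i=(V_i,\adj_i)$:
\[
\adj_i(s,t)\leftrightarrow\bigl(V_{i+1}(st)\vee V_{i+1}(ts)\bigr),\qquad
\neg\bigl(V_{i+1}(st)\wedge V_{i+1}(ts)\bigr).
\]
For $h=1,\ldots,c$, introduce relations $P_h$ and $C_h$, and require for all $t,t'$ in $V_j$ that
\begin{align}
S(x)&\rightarrow P_h(t,x),\label{c1}\\
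P_h(t,x)\wedge\neg C_h(t,x)\wedge F(x,y)&\rightarrow P_h(t,y),\label{c2}\\
P_h(t,x)\wedge T(x)&\rightarrow C_h(t,x),\label{c3}\\
\adj_j(t,t')&\rightarrow\textstyle\bigvee_{h=1}^{c}\neg\bigl(C_h(t,x_h)\wedge C_h(t',x_h)\bigr).\label{c4}
\end{align}
All individual variables are universally quantified.

Suppose that the axioms hold and that $a_1,\ldots,a_\ell$ is a ruler. By (\ref{c1})--(\ref{c3}), for each $t\in V_j$ and each $h$ there is an index $i_h(t)$ with $C_h(t,a_{i_h(t)})$. By (\ref{c4}), the map $t\mapsto(i_1(t),\ldots,i_c(t))$ is a proper colouring of $G_j$ with $\ell^c$ colours. Hence $G$ is $\exp_j(\ell^c)$-colourable.

For the converse, let $d(x)$ be the least size of an $F$-walk from $S$ to $x$, with $d(x)=\infty$ if there is none. Suppose that the least size of a ruler is $\ell$ and that $G$ is $\exp_j(\ell^c)$-colourable. Choose orientations and a proper colouring $t\mapsto(i_1(t),\ldots,i_c(t))\in\{1,\ldots,\ell\}^c$ of $G_j$. For $t\in V_j$, let $P_h(t,x)$ mean $d(x)\leq i_h(t)$, and let $C_h(t,x)$ mean $d(x)=i_h(t)$. Then (\ref{c1}), (\ref{c2}), and (\ref{c4}) hold, and (\ref{c3}) holds because $d(x)\geq\ell$ on $T$. If there is no ruler, take any orientations, let $P_h(t,x)$ mean $d(x)<\infty$, and let $C_h$ be empty. In both cases we make $P_h(t,x)$ and $C_h(t,x)$ false for $t\notin V_j$.

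It remains to lower the arities. We claim that, if $s$ and $t$ are adjacent in $G_i$, at most one individual occurs in $t$ but not in $s$. This is clear for $i=0$. Two adjacent vertices $s,t$ of $G_{i+1}$ are arcs with a common endpoint $u$. The other endpoint $w$ of $t$ is adjacent to $u$ in $G_i$. An individual occurring in $t$ but not in $s$ occurs in $w$ but not in $u$, so the claim follows by induction.

A vertex of $G_{i+1}$ is a pair of adjacent vertices of $G_i$. By the claim and a second induction, a vertex of $G_i$ has at most $i+1$ distinct entries. Hence every tuple in the relations chosen above has at most $j+2$ distinct entries.

For each auxiliary relation $X$, and each partition $\pi$ of its argument places into at most $j+2$ classes, introduce a relation $X_\pi$ with one argument for each class. Replace every atom $X(\bar u)$ with
\[
\bigvee_\pi\bigl(\text{the equalities among $\bar u$ are exactly those of $\pi$}\ \wedge\ X_\pi(\bar u_\pi)\bigr),
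\]
where $\bar u_\pi$ lists the first entry of each class. The relations represented in this way are exactly those whose tuples have at most $j+2$ distinct entries. Both directions of the argument remain valid, and the resulting sentence is in $\SNP(j+2)$. \qed
\end{proof}

We return to the signature $\Sigma_0$, and take $F=E$ in the definition of rulers. Let $f\colon\mathbb N\to\mathbb N$ be non-decreasing, with $f(\ell)\geq\ell$. The query $\Long_f$ asks whether, for some $\ell$, there are a ruler of size $\ell$ and a directed $E$-walk of size greater than $f(\ell)$. It is closed under homomorphisms.

\begin{theorem}\label{thm:tower}
Let $k\geq2$, and let $f$ be non-decreasing, with $f(\ell)\geq\ell$.
\begin{itemize}
\item[(a)] If $\Long_f$ is $k$-expressible, there is $c$ such that $f(\ell)<\exp_{k-2}((\ell+2)^c)$ for all $\ell$.
\item[(b)] If $f(\ell)=\exp_{k-2}(\ell^c)$ for an integer $c\geq1$, then $\Long_f$ is $k$-expressible.
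\item[(c)] If $f(\ell)=\exp_\ell(1)$, then $\Long_f$ is in $\mathbf{NL}$, but its complement is not definable in SNP. Hence no $(k,r)$-formula expresses it, for any $k$ and $r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $B$ be a directed path of size $\ell$, with only its first vertex in $S$ and only its last vertex in $T$. On $\mathbb N$, let $E$ be the relation $<$, and add no other facts. This structure is uniform over $B$, and $\A_n\notin\Long_f$ exactly when $n\leq f(\ell)$. Now apply Lemma~\ref{lem:snp} and Theorem~\ref{thm:stretch}.

(b) We claim that $\A\notin\Long_f$ if and only if one of the following holds:
\begin{itemize}
\item[-] some set includes $S$, is closed under $E$-successors, and is disjoint from $T$;
\item[-] $E$ is included in a strict partial order whose comparability graph, taken as $G$, satisfies $\Psi_{k-2,c}$.
\end{itemize}
The first alternative says that there is no ruler. Under the second, the vertices of an $E$-walk are distinct and form a clique of $G$. By Lemma~\ref{lem:colour}, the walk has size at most $f(\ell)$ for every ruler of size $\ell$.

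Conversely, suppose that $\A\notin\Long_f$ and that there is a ruler. Then $E$ is acyclic, and we take its transitive closure as the order. Colour each individual with the largest size of a walk ending in it. This is a proper colouring of $G$, and it uses at most $f(\ell)$ colours for every ruler of size $\ell$. The claim is proved.

Both alternatives are in $\SNP(k)$. So is their disjunction, after renaming the variables apart. Lemma~\ref{lem:snp} gives (b).

(c) Guess a ruler of size $\ell\leq|A|$, compute $m\defAs\min(f(\ell),|A|)$, and guess a walk of size $m+1$. This takes logarithmic space. It is correct because a shortest ruler has size at most $|A|$, and a walk of size $|A|+1$ contains a cycle. For every $k$ and $c$, the function $f$ eventually exceeds the bound in (a). The remaining assertions follow from (a) and Lemma~\ref{lem:snp}. \qed
\end{proof}

By (a) and (b), for $j\geq1$ the least $k$ for which $\Long_{\exp_j}$ is $k$-expressible is exactly $j+2$. Comparing a path with $2^\ell$ takes triples, comparing it with $2^{2^\ell}$ takes quadruples, and so on.

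The separations of Section~\ref{sec:hier} used large cliques. For SNP, the present method does without them.

\begin{corollary}\label{cor:degree}
For $k\geq2$, let $\mathcal D_k$ be the class of undirected graphs of maximum degree at most two that have at most $\exp_{k-1}(g)$ vertices whenever they contain a cycle of length $g$. Then $\mathcal D_k$ is definable in $\SNP(k+1)$. No sentence of $\SNP(k)$ defines it among the graphs of maximum degree at most two.
\end{corollary}

\begin{proof}
Being an undirected graph of maximum degree at most two is a universal condition. Guess an orientation with in-degrees and out-degrees at most one, a linear order $<$, and sets $S$ and $T$. Require that $x\in T$ and $y\in S$ for every arc $(x,y)$ with $y<x$. Let $F$ consist of the increasing arcs, let $G$ be the relation $\neq$, and assert $\Psi_{k-1,1}$.

Every cycle is directed and has a decreasing arc. The increasing arcs that follow it, up to the next decreasing arc, form a ruler whose size is at most the length $g$ of the cycle. Since $G$ is complete, Lemma~\ref{lem:colour} bounds the number of vertices by $\exp_{k-1}(g)$.

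Conversely, a member of $\mathcal D_k$ can be oriented and ordered so that each cycle has exactly one decreasing arc and there are no other decreasing arcs. Let $S$ and $T$ consist of the heads and the tails of these arcs, respectively. The sizes of the rulers are then the lengths of the cycles, so $\Psi_{k-1,1}$ holds.

For the lower bound, let $B$ be a cycle of length $\ell$, and let all numbers be isolated vertices. Then $\A_n\in\mathcal D_k$ exactly when $n\leq\exp_{k-2}(2^\ell)-\ell$. For large $\ell$, a definition in $\SNP(k)$ would contradict Theorem~\ref{thm:stretch}. \qed
\end{proof}

Degree two is the least possible. A graph of maximum degree one is determined by its numbers of edges and of isolated vertices. By Dickson's lemma, every class of such graphs that is closed under induced subgraphs has finitely many minimal obstructions, and so needs no auxiliary relations.

\section{Conclusions}

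We have studied query answering by set-theoretic formulae with universal quantifiers over individuals. For $2\leq k<r$, the tuple length $k$ and the number $r$ of quantifiers are independent resources, and each gives a strict hierarchy over one role name and two concept names. This answers the arity question for strict NP on graphs. Each additional argument place adds exactly one exponential to the path lengths that can be compared, and one homomorphism-closed query in $\mathbf{NL}$ lies beyond all arities.

The lower bounds rely on preservation under substructures. They do not extend to existential quantifiers in the scope of universal ones, and we have not treated datatypes. Two questions seem worth pursuing. The first is to find the counterpart of Theorem~\ref{thm:stretch} for the linked set quantifiers used in Proposition~\ref{prop:sets}. The second is whether $\Long_f$ is $k$-expressible for some $k$ whenever it is in $\mathbf{coNP}$ and $f$ is bounded by a tower of fixed height.

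\begin{thebibliography}{99}

\bibitem{AC89}
F.~Afrati and S.~S. Cosmadakis, ``Expressiveness of restricted recursive queries,'' in \emph{Proc.\ STOC}, 1989, pp. 113--126.

\bibitem{ACY95}
F.~Afrati, S.~S. Cosmadakis, and M.~Yannakakis, ``On Datalog vs.\ polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol.~51, pp. 177--196, 1995.

\bibitem{Ajt83}
M.~Ajtai, ``$\Sigma^1_1$-formulae on finite structures,'' \emph{Ann. Pure Appl. Logic}, vol.~24, pp. 1--48, 1983.

\bibitem{BPR25}
A.~Barsukov, M.~Pinsker, and J.~Rydval, ``Containment for guarded monotone strict NP,'' in \emph{Proc.\ ICALP}, 2025.

\bibitem{BCLW14}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter, ``Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP,'' \emph{ACM Trans. Database Syst.}, vol.~39, no.~4, 2014.

\bibitem{BG25}
M.~Bodirsky and S.~Guzm\'an-Pro, ``On the computational power of extensional ESO,'' arXiv:2511.08515, 2025.

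\bibitem{BP11}
M.~Bodirsky and M.~Pinsker, ``Reducts of Ramsey structures,'' in \emph{Model Theoretic Methods in Finite Combinatorics}, Contemp. Math., vol. 558, 2011, pp. 489--519.

\bibitem{CLNS15}
D.~Cantone, C.~Longo, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``Web ontology representation and reasoning via fragments of set theory,'' in \emph{Proc.\ RR}, 2015, pp. 61--76.

\bibitem{CN13}
D.~Cantone and M.~Nicolosi-Asmundo, ``On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic,'' \emph{Fundamenta Informaticae}, vol. 124, no.~4, pp. 427--448, 2013. Extended version: arXiv:1209.1943.

\bibitem{CNS16}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``Conjunctive query answering via a fragment of set theory (extended version),'' arXiv preprint, June 2016.

\bibitem{DK08}
A.~Dawar and S.~Kreutzer, ``On Datalog vs.\ LFP,'' in \emph{Proc.\ ICALP}, 2008, pp. 160--171.

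\bibitem{ER52}
P.~Erd\H os and R.~Rado, ``Combinatorial theorems on classifications of subsets of a given set,'' \emph{Proc. London Math. Soc. (3)}, vol.~2, pp. 417--439, 1952.

\bibitem{Fag93}
R.~Fagin, ``Finite-model theory -- a personal perspective,'' \emph{Theor. Comput. Sci.}, vol. 116, pp. 3--31, 1993.

\bibitem{FV98}
T.~Feder and M.~Y. Vardi, ``The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory,'' \emph{SIAM J. Comput.}, vol.~28, pp. 57--104, 1998.

\bibitem{Gro96}
M.~Grohe, ``Arity hierarchies,'' \emph{Ann. Pure Appl. Logic}, vol.~82, pp. 103--163, 1996.

\bibitem{Han14}
M.~Hannula, ``Hierarchies in inclusion logic with lax semantics,'' arXiv:1401.3235, 2014.

\bibitem{HE72}
C.~C. Harner and R.~C. Entringer, ``Arc colorings of digraphs,'' \emph{J. Combin. Theory Ser. B}, vol.~13, pp. 219--225, 1972.

\bibitem{HU79}
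J.~E. Hopcroft and J.~D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{HN19}
J.~Hubi\v cka and J.~Ne\v set\v ril, ``All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms),'' \emph{Adv. Math.}, vol. 356, 106791, 2019.

\bibitem{KV87}
P.~G. Kolaitis and M.~Y. Vardi, ``The decision problem for the probabilities of higher-order properties,'' in \emph{Proc.\ STOC}, 1987, pp. 425--435.

\bibitem{NR83}
J.~Ne\v set\v ril and V.~R\"odl, ``Ramsey classes of set systems,'' \emph{J. Combin. Theory Ser. A}, vol.~34, pp. 183--201, 1983.

\bibitem{PR81}
S.~Poljak and V.~R\"odl, ``On the arc-chromatic number of a digraph,'' \emph{J. Combin. Theory Ser. B}, vol.~31, pp. 190--198, 1981.

\bibitem{Ram30}
F.~P. Ramsey, ``On a problem of formal logic,'' \emph{Proc. London Math. Soc. (2)}, vol.~30, pp. 264--286, 1930.

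\end{thebibliography}
\end{document}
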